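# Over-Relaxation in Overlapping Domain Decomposition Methods for Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse over-relaxation in successive subspace correction methods for constrained convex minimization in a Hilbert space. The known bounds on the number of sweeps grow with the square of the stable decomposition constant. We split the coupling between the subspaces into a part controlled by the energy norm and a remainder, and show that only the remainder carries this square.

The theory is applied to the Schwarz method for the piecewise linear obstacle problem on quasi-uniform meshes in two and three dimensions. The subdomains are cut out by a Cartesian grid of size $H$ and overlap by $\delta$. For every ordering and every feasible initial value, over-relaxation replaces the factor $H/\delta$ in the one- and two-level bounds by its square root, up to a logarithm. If the overlap is tapered near the cross points, the one-level method needs $(H\delta)^{-1/2}$ sweeps up to logarithmic factors, and this order is optimal. Without tapering this order can fail: in two dimensions, on sufficiently fine meshes, every fixed relaxation parameter needs at least $cH^{-5/4}$ sweeps in the worst case.

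## 1 Introduction

Let $V$ be a real Hilbert space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $K\subset V$ be nonempty, closed and convex. We consider the problem

$$\min_{v\in K}F(v), \tag{1}$$

where $F$ is differentiable and, for some $\kappa,\ell>0$ and all $v,w\in V$,

$$\langle F'(w)-F'(v),w-v\rangle\ge\kappa\|w-v\|^2,\qquad \|F'(w)-F'(v)\|_{V'}\le\ell\|w-v\|. \tag{2}$$

We write $u$ for the minimizer and $\mathcal E(v)=F(v)-F(u)$ for the energy error. Our main example is the obstacle problem in a finite element space $V\subset H^1_0(\Omega)$:

$$a(v,w)=\int_\Omega\nabla v\cdot\nabla w,\qquad F(v)=\tfrac12a(v,v)-l(v),\qquad K=\{v\in V:\ v\ge\psi\text{ at the interior nodes}\}. \tag{3}$$

Here $\kappa=\ell=1$.

Tai [13] solved (1) by minimizing over the terms of a decomposition $K=\sum K_i$. The rate given there depends on $C_1^2C_2^2$, where $C_1$ measures the stability of the decomposition and $C_2$ the interaction of its terms. For overlapping subdomains and an initial value below $u$, it amounts to $O(\delta^{-2})$ sweeps. The successive method was analysed only for the relaxation parameter $\gamma=1$. Whether $\gamma>1$ gives a provable acceleration was left open.

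Tai [14] and Badea, Tai and Wang [1] later admitted arbitrary feasible initial values and coarse spaces. The sharpest bounds we know for these overlapping methods are $O((H\delta)^{-1})$ iterations with one level and $O(\mu H/\delta)$ with two. See Park [10, Theorems 4.1 and 4.3, Remark 4.5], where they are proved for the additive method. Here $h$ is the mesh size, $\mu=1+\log(H/h)$ in two dimensions, and $\mu=H/h$ in three. Park [11] recently found an exact variational formula for the worst-case contraction of one successive sweep. The general upper bound derived from it is again quadratic in $C_1$.

For linear systems, the square-root gain of over-relaxation goes back to Young [15] and Kahan [7], and Garabedian [6] explained it through a damped wave equation. Related results for two subspaces or two blocks are in [4, 12]. These arguments concern linear iterations. They do not cover a changing contact set, or points where three or more subdomains overlap. Other ways to accelerate are momentum [8], studied numerically for Schwarz methods in [9], and optimized transmission conditions for linear equations [5]. Both change the iteration. For problem (3) we change only $\gamma$.

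We estimate a whole cycle of sweeps at once. Theorem 1 bounds its energy decrease from above and below by that of one proximal step. Theorem 2 deduces that, with a suitable $\gamma$, the error is halved in

$$O\Big(\frac{\ell}{\kappa}\big(1+(C_3+\sqrt{C_2})\,C_1+C_4C_1^2\big)\Big)$$

sweeps. The constants $C_3$ and $C_4$ come from a refined Cauchy–Schwarz inequality. The implied constant is absolute for a fixed constraint decomposition, and otherwise depends on the constant $B$ of §3.1. If $F$ is not of the form $\frac12a(v,v)-l(v)$, each cycle is applied to a quadratic model of $F$.

For problem (3), in the setting of §4.1, we obtain the following numbers of sweeps for halving the error, up to constant factors. We write $\lambda=\log(H/\delta)$ and $L=\log(H/h)$.

| Method | Without over-relaxation | This paper |
|---|---|---|
| One level, standard overlap | $H^{-2}\,(H/\delta)$ | $H^{-2}(H/\delta)^{1/2}(1+H\sqrt\lambda)$ |
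| One level, tapered overlap | at least $(H\delta)^{-1}$ | $(H\delta)^{-1/2}+H^{-1}\sqrt L+L$ |
| Two levels, standard overlap | $\mu H/\delta$ | $\mu(\lambda H/\delta)^{1/2}$ |

Theorem 5 gives worst-case lower bounds for the one-level method with small $H$. It needs at least $c(H\delta)^{-1}$ sweeps if $\gamma\le1$, and at least $c(H\delta)^{-1/2}$ for every $\gamma$. In two dimensions, with standard overlap and $h\le\delta H^2$, it needs at least $cH^{-5/4}$ for every $\gamma$. Cross points can therefore destroy the square-root gain, and making the subdomains smaller near them restores it.

Section 2 states the algorithms, and Section 3 contains the abstract analysis. Section 4 treats overlapping subdomains. Section 5 records what remains open.

## 2 Relaxed space decomposition algorithms

Let $V_1,\dots,V_m$ be closed subspaces of $V$. On $\mathbf V=V_1\times\dots\times V_m$ we set

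$$(x,y)=\sum_i a(x_i,y_i),\qquad |x|^2=(x,x),\qquad Jx=\sum_i x_i .$$

We write the relaxation parameter $\gamma\in(0,2)$ in the form

$$\frac1\gamma=\frac12+\varepsilon,\qquad\varepsilon>0 .$$

A *cycle* consists of $T$ sweeps, starts from some $u^0\in K$, and uses the functional

$$Q(v)=\ell^{-1}\langle F'(u^0),v-u^0\rangle+\tfrac12\|v-u^0\|^2 .$$

By (2), $F\le F(u^0)+\ell Q$. For problem (3) we have $Q=F-F(u^0)$, so the grouping of sweeps into cycles has no effect on the iterates.

Sweep number $n$ starts from $u^{n,0}=u^n$. For $i=1,\dots,m$ it computes

$$w_i^n=\operatorname*{arg\,min}_{w\in W_i^n}\Big\{\langle Q'(u^{n,i-1}),w\rangle+\frac1{2\gamma}\|w\|^2\Big\},\qquad u^{n,i}=u^{n,i-1}+w_i^n, \tag{4}$$

and it ends with $u^{n+1}=u^{n,m}$. The next cycle starts from $u^T$. We consider two choices of the sets $W_i^n$.

**Algorithm 1** (constraint decomposition). *Let $K=\sum K_i$ with closed convex sets $K_i\subset V_i$, and let $u^0=\sum u_i^0$ with $u_i^0\in K_i$. Use (4) with $W_i^n=K_i-u_i^n$, and set $u_i^{n+1}=u_i^n+w_i^n$.*

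**Algorithm 2** (Schwarz method). *Use (4) with $W_i^n=\{w\in V_i:\ u^{n,i-1}+w\in K\}$.*

For problem (3) and $\gamma=1$, these are the successive methods of [13] and [1]. The update in [13] extrapolates after the constrained solve, and can leave $K_i$ when $\gamma>1$. We place $\gamma$ inside the subproblem, as in projected SOR [2]. This only multiplies the residual by $\gamma$, and it keeps every iterate in $K$. The two forms agree when there is no constraint.

The optimality condition for (4) reads

$$\langle Q'(u^{n,i-1}),z\rangle+\gamma^{-1}a(w_i^n,z)\le0\qquad\text{whenever }w_i^n-z\in W_i^n. \tag{5}$$

Taking $z=w_i^n$ and summing over $i$ gives

$$Q(u^n)-Q(u^{n+1})\ge\varepsilon|w^n|^2. \tag{6}$$

## 3 Convergence analysis

### 3.1 Conditions on the decomposition

The ordering of the subspaces enters through the skew-symmetric form

$$S(x,y)=\frac12\sum_{j<i}\big(a(x_j,y_i)-a(x_i,y_j)\big),$$

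which corresponds to the skew part of the splitting matrix in classical SOR theory. For a given cycle we use four conditions.

**(A1)** $\sum_{i,j}|a(x_i,y_j)|\le C_2|x||y|$ for all $x,y\in\mathbf V$.

**(A2)** There are a constant $B\ge1$, a linear map $\Pi:\mathbf V\to\mathbf V$ with range $Y$, and a closed convex set $\mathcal X\subset Y$ such that:

- $J\Pi=J$, and $|\Pi x|\le B|x|$ and $|x-\Pi x|\le B|x|$ for all $x$.
- $x^n:=\Pi(w^0+\dots+w^{n-1})$ belongs to $\mathcal X$ for $0\le n\le T$. In particular $x^0=0\in\mathcal X$.
- For every $\xi\in\mathcal X$ and $n<T$ there is $r\in\mathbf V$ with $Jr=0$ and $|r|\le B|w^n|$, such that $z=x^{n+1}-\xi+r$ satisfies $w_i^n-z_i\in W_i^n$ for all $i$.

**(A3)** For all $x\in\mathbf V$ and $y\in Y$,

$$|S(x,y)|\le C_3\big(|x|\,\|Jy\|+\|Jx\|\,|y|\big)+C_4|x||y| .$$

**(A4)** There is $\xi\in\mathcal X$ with $J\xi=u-u^0$ and $|\xi|\le C_1\|u-u^0\|$, where $C_1>0$.

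For Algorithm 1, condition (A2) always holds, with $\Pi=I$, $\mathcal X=\prod_i(K_i-u_i^0)$, $r=0$ and $B=1$. Conditions (A4) and (A1) then correspond to (12) and (13) of [13], and (A4) is needed only at the start of a cycle.

Condition (A1) implies (A3) with $C_3=0$ and $C_4=C_2/2$, so (A3) is no further restriction. The gain comes from choices with small $C_4$. We put

$$M=64B^2C_3^2+BC_2 .$$

### 3.2 The energy decrease over one cycle

The first lemma bounds the area that a polygon encloses with respect to $S$. Its proof follows Hurwitz's Fourier proof of the isoperimetric inequality.

**Lemma 1.** *Assume (A3). Let $y^0,\dots,y^T\in Y$ satisfy $\|Jy^n\|\le\alpha$ and $|y^n|\le\beta$, and put $E=\sum_{n<T}|y^{n+1}-y^n|^2$. Then*

$$\Big|\sum_{n<T}S(y^{n+1},y^n)\Big|\le\sqrt{ET}\,(5C_3\alpha+3C_4\beta)+2C_3\alpha\beta .$$

*Proof.* Close the polygon by $T$ equal steps along the segment from $y^T$ to $y^{2T}=y^0$. The new points obey the same bounds $\alpha$ and $\beta$. Since $|y^T-y^0|^2\le ET$, the squared increments of the closed polygon sum to at most $2E$.

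Let $\hat y_k=y_k'+\mathrm i\,y_k''$ be the unitary discrete Fourier coefficients of this $2T$-periodic sequence, at the frequencies $\phi_k=\pi k/T$. Then $y_k',y_k''\in Y$, and skew-symmetry gives

$$\sum_{n<2T}S(y^{n+1},y^n)=\sum_k2\sin\phi_k\;S(y_k',y_k'').$$

By (A3), $2|S(y_k',y_k'')|\le|\hat y_k|\,(2C_3\|J\hat y_k\|+C_4|\hat y_k|)$. Also $|\sin\phi_k|\le|e^{\mathrm i\phi_k}-1|$. The Cauchy–Schwarz inequality and Parseval's identity therefore bound the sum by

$$\sqrt{2E}\,\sqrt{2T}\,(2C_3\alpha+C_4\beta).$$

The added segment contributes $S(y^0-y^T,y^T)$ to the sum. By (A3), its modulus is at most $\sqrt{ET}(C_3\alpha+C_4\beta)+2C_3\alpha\beta$. Adding the two bounds proves the lemma. ∎

We compare the decrease $D=-Q(u^T)$ with the decrease $\Gamma$ of a proximal step:

$$\Gamma=-\min_{\xi\in\mathcal X}\Phi(\xi),\qquad\Phi(\xi)=Q(u^0+J\xi)+\frac\sigma2|\xi|^2,\qquad\sigma=\frac{\varepsilon}{B^2T}. \tag{7}$$

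**Theorem 1.** *Assume (A1)–(A3) and $\varepsilon T\ge M$. Then*

$$\frac{\Gamma}{44B^4(1+2C_4/\varepsilon)^2}\le D\le2\Gamma .$$

*Proof.* Put $\tau=\varepsilon T$ and $D_n=-Q(u^n)$. By (6), $|x^n|^2\le B^2nD_n/\varepsilon$. Since $Jx^n=u^n-u^0$, this gives $\Phi(x^n)\le-D_n/2\le0$ for $n\le T$. The case $n=T$ is the upper bound.

Let $\xi$ be the minimizer in (7), and set $\bar u=u^0+J\xi$ and $y^n=x^n-\xi$. Because $\Phi$ is quadratic and $\mathcal X$ is convex,

$$\tfrac12\|Jy^n\|^2+\tfrac\sigma2|y^n|^2\le\Phi(x^n)-\Phi(\xi)\le\Gamma .$$

Hence

$$\|Jy^n\|\le\alpha:=\sqrt{2\Gamma},\qquad|y^n|\le\beta:=\frac{\alpha}{\sqrt\sigma}=\frac{B\alpha\sqrt\tau}{\varepsilon}=\frac{B\alpha T}{\sqrt\tau}. \tag{8}$$

Fix $n<T$ and write $w=w^n$. Take $z=y^{n+1}+r$ from (A2), and put $v=Jz=u^{n+1}-\bar u$. We have

$$u^{n,i-1}+\tfrac12w_i=u^{n+1}-\tfrac12Jw+\tfrac12\Big(\sum_{j<i}w_j-\sum_{j>i}w_j\Big).$$

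Testing (5) with $z_i$ and summing over $i$ therefore gives

$$\langle Q'(u^{n+1}),v\rangle-\tfrac12a(Jw,v)+S(w,z)+\varepsilon(w,z)\le0 .$$

The first term equals $Q(u^{n+1})-Q(\bar u)+\frac12\|v\|^2$. Moreover $Q(u^{n+1})\ge-D$, $Q(\bar u)\le-\Gamma$, and $\frac12\|v\|^2-\frac12a(Jw,v)\ge-\frac18\|Jw\|^2$. Thus

$$\Gamma-D\le\tfrac18C_2|w|^2+\varepsilon|w|(\beta+B|w|)-S(w,z). \tag{9}$$

Since $y^{n+1}-y^n=\Pi w$, we can split the last term as

$$S(w,z)=S(w,r)+S(w-\Pi w,y^{n+1})+S(y^{n+1},y^n).$$

The first term on the right has modulus at most $\frac12BC_2|w|^2$, by (A1). The second has modulus at most $B|w|(C_3\alpha+C_4\beta)$, by (A3) and $J(w-\Pi w)=0$.

Now average (9) over $n<T$. By (6), the mean of $|w^n|^2$ is at most $D/\tau$, and the mean of $|w^n|$ is at most $\sqrt{D/\tau}$. Apply Lemma 1 to the terms $S(y^{n+1},y^n)$, with $E\le B^2D/\varepsilon$. Inserting (8), we obtain

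$$\Gamma-D\le\Big(\frac{5BC_2}{8\tau}+\frac BT\Big)D+\alpha\sqrt D\Big(B+\frac{6BC_3}{\sqrt\tau}+\frac{4B^2C_4}{\varepsilon}\Big)+\frac{4BC_3}{\sqrt\tau}\,\Gamma .$$

Put $b=2B^2(1+2C_4/\varepsilon)$. As $\tau\ge M$, it follows that

$$\tfrac12\Gamma\le3BD+b\sqrt{2\Gamma D}\le3BD+\tfrac14\Gamma+2b^2D .$$

Since $b^2\ge4B$, we conclude that $\Gamma\le11b^2D$. ∎

### 3.3 The rate of convergence

**Theorem 2.** *Let $F$ satisfy (2). Assume (A1)–(A4) and $\varepsilon T\ge M$. Then*

$$\mathcal E(u^T)\le\Big(1-\frac{\kappa}{44B^4\ell\,(1+2C_4/\varepsilon)^2\,(1+\varepsilon C_1^2/T)}\Big)\mathcal E(u^0).$$

*In particular, the choice*

$$\varepsilon=\frac{\sqrt M}{C_1}+2C_4,\qquad T=\lceil\varepsilon C_1^2\rceil\le1+\sqrt M\,C_1+2C_4C_1^2$$

*gives the contraction factor $1-\kappa/(352B^4\ell)$.*

*Proof.* Take $\xi$ from (A4) and put $v=u-u^0$. By (2), $\langle F'(u^0),v\rangle\le-\mathcal E(u^0)-\frac\kappa2\|v\|^2$. For $0\le t\le1$ we have $t\xi\in\mathcal X$, and

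$$\Phi(t\xi)\le-\frac t\ell\Big(\mathcal E(u^0)+\frac\kappa2\|v\|^2\Big)+\frac{t^2}2(1+\sigma C_1^2)\|v\|^2 .$$

Choosing $t=\kappa/(\ell(1+\sigma C_1^2))$ gives $\ell\,\Gamma\ge t\,\mathcal E(u^0)$. Now use $\mathcal E(u^T)\le\mathcal E(u^0)-\ell D$, Theorem 1, and $\sigma\le\varepsilon/T$.

For the particular choice we have $\varepsilon T\ge M$, $2C_4\le\varepsilon$ and $\varepsilon C_1^2\le T$, which gives the stated factor. ∎

## 4 Overlapping domain decomposition for the obstacle problem

### 4.1 Standard and tapered overlap

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a shape-regular, quasi-uniform simplicial mesh of maximal diameter $h$. Let $V$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega$, extended by zero. The obstacle $\psi$ is arbitrary and may take the value $-\infty$. The $L^2$ norm is denoted by $\|\cdot\|_0$. We assume

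$$h\le\delta\le H/8,\qquad H\le1 .$$

The generic constants $C,c>0$ depend only on $\Omega$ and the regularity of the meshes.

Let $\Omega_i$ be the half-open cubes of the grid $H\mathbb Z^d$. Distances are measured in the maximum norm. For a point $p$, put $\rho_i(p)=\operatorname{dist}(p,\Omega_i)$ and $t_k(p)=\operatorname{dist}(p_k,H\mathbb Z)$. Let $s_1(p)\le s_2(p)$ be the two smallest of the numbers $t_k(p)$. Thus $s_1$ is the distance to the interfaces, and $s_2$ is the distance to the cross points, or to the cross edges if $d=3$.

We consider two overlap widths:

$$\eta(p)=\delta\quad\text{(standard)},\qquad\eta(p)=\min\{\delta,\ (s_2(p)/4-h)_+\}\quad\text{(tapered)}.$$

Let $\mathcal N_i$ be the set of nodes $p$ with $p\in\Omega_i$ or $\rho_i(p)<\eta(p)$. Let $V_i$ be spanned by the basis functions of the interior nodes in $\mathcal N_i$. The nonzero spaces $V_i$ are numbered in any order.

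Functions in $V_i$ vanish where $\rho_i>2\delta$, so at most $2^d$ of their supports meet at a point. Hence (A1) holds with $C_2\le C$.

Define

$$\chi_i=\frac{(\eta-\rho_i)_++h\,\mathbf 1_{\Omega_i}}{\eta+h},\qquad\theta_i=\frac{\chi_i}{\sum_j\chi_j}.$$

Then $\chi_i=1$ on $\Omega_i$, and the $\theta_i$ form a nonnegative partition of unity that vanishes at the nodes outside $\mathcal N_i$. For $v\in V$, let $\theta_iv\in V_i$ denote the nodewise product, and put $\Theta v=(\theta_iv)_i$. Thus $J\Theta v=v$.

For a mesh edge $e=pp'$ write $\nabla_ev=v(p')-v(p)$. We use the standard relations

$$a(v,w)=\sum_ec_e\nabla_ev\,\nabla_ew,\qquad|c_e|\le Ch^{d-2},\qquad c\|v\|^2\le h^{d-2}\sum_e(\nabla_ev)^2\le C\|v\|^2. \tag{10}$$

No sign condition on the $c_e$ is needed.

### 4.2 Technical lemmas

The first two inequalities below are of the kind used for small overlap in [3].

**Lemma 2.** *For $v\in V$ and $0<t\le H/2$,*

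$$\delta^{-2}\int_{s_1\le3\delta}v^2\le C\,\frac H\delta\,\big(\|v\|^2+H^{-2}\|v\|_0^2\big), \tag{11}$$

$$H^{-2}\|v\|_0^2\le C\Big(\|v\|^2+(H\delta)^{-1}\int_{s_1\le3\delta}v^2\Big), \tag{12}$$

$$t^{-2}\int_{s_2\le t}v^2\le C\big(\log(H/t)\,\|v\|^2+H^{-2}\|v\|_0^2\big). \tag{13}$$

*Proof.* On an interval of length $H$ we have $v(q)^2\le2v(q')^2+2H\int(v')^2$. Apply this along lines parallel to an axis. Integrating $q$ over the strip and $q'$ over the interval gives (11). Exchanging their roles gives (12).

For (13), note that $s_2=\min_{k<k'}\max(t_k,t_{k'})$. By Fubini's theorem it suffices to treat a planar square of side $H$ centred at a grid point. Let $f(q)$ be the root mean square of $v$ on the boundary of the concentric square of half-side $q$. Integration along rays gives

$$|f(q)-f(q')|^2\le C|\log(q'/q)|\int|\nabla v|^2 .$$

Choose $q'\in(H/4,H/2)$ with $f(q')^2\le CH^{-2}\int v^2$, and integrate $qf(q)^2$ over $0<q<t$. ∎

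Define $P(v)^2=\int\omega v^2$, with the weight

$$\omega=\delta^{-2}\mathbf 1_{\{s_1\le3\delta\}}\quad\text{(standard)},\qquad\omega=\delta^{-2}\mathbf 1_{\{s_1\le3\delta\}}+\max(h,s_2)^{-2}\quad\text{(tapered)}.$$

**Lemma 3.** *For $v\in V$ and $x\in\mathbf V$,*

$$|\Theta v|\le C\big(\|v\|+P(v)\big),\qquad P(Jx)\le C|x| .$$

*Consequently $|\Theta Jx|\le C|x|$ and $P(v)\le C|\Theta v|$.*

*Proof.* For an edge $e=pp'$, the definition of $\theta_i$ gives $|\nabla_e\theta_i|\le Ch/(\eta(p)+h)$. Also $\nabla_e\theta_i=0$ if $s_1(p)>\delta+h$. Hence $(\nabla_e\theta_i)^2\le Ch^2\omega$ on every element containing $e$. The first inequality now follows from (10), the bound $h^dv(p)^2\le C\int v^2$ on such an element, and the product rule

$$\nabla_e(\theta_iv)=\theta_i(p')\nabla_ev+v(p)\nabla_e\theta_i. \tag{14}$$

By finite overlap, the second inequality reduces to $P(w)\le C\|w\|$ for $w\in V_i$. On a line parallel to the $k$th axis, every point of $\operatorname{supp}w$ with $t_k\le3\delta$ lies within $5\delta$ of a point where $w=0$. The one-dimensional Friedrichs inequality therefore gives $\delta^{-2}\int_{s_1\le3\delta}w^2\le C\|w\|^2$.

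It remains to treat the second weight in the tapered case. There $w$ vanishes wherever $\rho_i>\max(2h,s_2/2)$. As in Lemma 2, take a planar square of side $H$ centred at a grid point. One of its half-diagonals points away from $\Omega_i$. At distance $q$ from the centre along it, we have $\rho_i\ge q\ge s_2$. So $w=0$ there for $2h<q\le H/2$.

Poincaré's inequality on the boundaries of the concentric squares now gives

$$\int_{2h<q<H/2}q^{-2}w^2\le C\int|\nabla w|^2 .$$

The part $q\le2h$ is controlled by the ring $2h<q<4h$ and Poincaré's inequality on the square $q<4h$. Summing over the squares and the pairs of coordinates completes the proof. ∎

**Lemma 4.** *Algorithm 2 satisfies (A2) with $\Pi=\Theta J$, $\mathcal X=\Theta(K-u^0)$ and $B\le C$. Conditions (A3) and (A4) hold with the following constants.*

| Overlap | $C_1$ | $C_3$ | $C_4$ |
|---|---|---|---|
| standard | $C(H\delta)^{-1/2}$ | $C\sqrt\lambda$ | $C\sqrt{\delta/H}$ |
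| tapered | $C\big((H\delta)^{-1/2}+H^{-1}\sqrt L+L\big)$ | $C$ | $0$ |

*In the tapered case, (A3) holds for all $y\in\mathbf V$.*

*Proof.* *Condition (A2).* The bounds on $\Pi$ follow from Lemma 3, and $x^n=\Theta(u^n-u^0)\in\mathcal X$. Let $\xi=\Theta(\bar u-u^0)$ with $\bar u\in K$. Write $w=w^n$ and set

$$r_j=\sum_{i<j}\theta_iw_j-\sum_{k>j}\theta_jw_k .$$

Then $Jr=0$. Only neighbouring cubes contribute to these sums, so Lemma 3 gives $|r|^2\le C\sum_k|\Theta w_k|^2\le C|w|^2$. For $z=\Theta(u^{n+1}-\bar u)+r$ we have $z_j\in V_j$ and

$$u^{n,j}-z_j=\theta_j\bar u+\sum_{i<j}\theta_iu^{n,j-1}+\sum_{i>j}\theta_iu^{n,j}.$$

At each node this is a convex combination of feasible values, so $w_j-z_j\in W_j^n$. Test functions of this type are used in [1].

*Condition (A4).* Take $\xi=\Theta(u-u^0)$. In the standard case, apply Lemma 3, (11) and Friedrichs' inequality on $\Omega$. In the tapered case, add the estimate

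$$\int\max(h,s_2)^{-2}v^2\le C\big(L^2\|v\|^2+LH^{-2}\|v\|_0^2\big),$$

which follows by summing (13) over dyadic values of $t$ between $h$ and $H/2$.

*Condition (A3).* By (10),

$$S(x,y)=\frac12\sum_ec_e\sum_{j<i}\big(\nabla_ex_j\,\nabla_ey_i-\nabla_ex_i\,\nabla_ey_j\big).$$

Call an edge *regular* if its endpoints together belong to at most two of the sets $\mathcal N_i$. If these have indices $j<i$, the inner sum equals

$$\nabla_e(Jx)\,\nabla_ey_i-\nabla_ex_i\,\nabla_e(Jy).$$

If there is only one such set, the inner sum is zero. So the regular edges contribute at most $C(\|Jx\||y|+|x|\|Jy\|)$.

In the tapered case every edge $pp'$ is regular. To see this, suppose $\eta(p)\ge\eta(p')$. If $\eta(p)=0$, each endpoint belongs to just one set. Otherwise every cube concerned lies within distance $\eta(p)+h<s_2(p)$ of $p$. A ball of that radius meets at most one grid hyperplane, and hence at most two cubes.

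In the standard case, the same observation shows that $s_2\le3\delta$ on every element containing an irregular edge. Let $y=\Theta v$. By (14), the irregular edges contribute at most

$$C|x|\Big(\|v\|+\delta^{-1}\Big(\int_{s_2\le3\delta}v^2\Big)^{1/2}\Big).$$

By (13), (12) and $P(v)\le C|\Theta v|$, this is at most $C|x|\big(\sqrt\lambda\,\|Jy\|+\sqrt{\delta/H}\,|y|\big)$. ∎

### 4.3 Rates for the one- and two-level methods

**Theorem 3.** *Apply Algorithm 2 to problem (3), with any ordering of the subdomains and any $u^0\in K$. Choose the parameter as follows:*

- *For standard overlap, $\varepsilon=\sqrt{\delta/H}\,(1+H\sqrt\lambda)$ and $N=(H\delta)^{-1/2}(H^{-1}+\sqrt\lambda)$.*
- *For tapered overlap, $\varepsilon=1/N$ with $N=(H\delta)^{-1/2}+H^{-1}\sqrt L+L$.*

*Then, for all $n\ge0$,*

$$\mathcal E(u^n)\le2e^{-cn/N}\,\mathcal E(u^0).$$

*Proof.* In both cases Lemma 4 gives $C_4\le C\varepsilon$ and $T:=\lceil M/\varepsilon+\varepsilon C_1^2\rceil\le CN$. By Theorem 2, any $T$ consecutive sweeps reduce $\mathcal E$ by a factor $1-c$. By (6), $\mathcal E$ does not increase in between. ∎

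For a general $F$ satisfying (2), the same cycles contract by the factor $1-c\kappa/\ell$. With tapered overlap, Theorem 3 also holds for Algorithm 1 with $K_i=\theta_iK$, provided each cycle of this length $T$ starts from the splitting $u_i^0=\theta_iu^0$. Indeed, (A4) then holds with the same $\xi$, and (A3) holds on all of $\mathbf V$.

Now let $V_0\subset V$ be the piecewise linear space on a nested, shape-regular, quasi-uniform coarse mesh of size $H$. We use the nonlinear interpolation operator of [14, 1], in the form stated in [10, (4.12) and Lemma 4.2]. It is a map $I_H:V\to V_0$ such that $I_Hv$ lies pointwise between $0$ and $v$, and

$$H^{-2}\|v-I_Hv\|_0^2+\|I_Hv\|^2\le C\mu\|v\|^2. \tag{15}$$

A *two-level cycle* first minimizes $F$ over $K\cap(v+V_0)$, where $v$ is the current iterate. It then performs $T$ sweeps of Algorithm 2.

**Theorem 4.** *Consider problem (3) with standard overlap and any ordering. Let $\varepsilon=\sqrt{\lambda\delta/H}$ and $T=\lceil M/\varepsilon\rceil\le C\sqrt{\lambda H/\delta}$, with $M$ given by the constants of Lemma 4. Then every two-level cycle reduces $\mathcal E$ by the factor $1-c/\mu$. The error is thus halved with $O(\mu)$ coarse solves and $O(\mu\sqrt{\lambda H/\delta})$ sweeps.*

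*Proof.* The coarse step does not increase $\mathcal E$. Let $u^0$ be its result, and put $g=u^0-u$ and $v=I_Hg-g$. Both $u^0-I_Hg$ and $u^0+v$ lie pointwise between $u$ and $u^0$, so both belong to $K$. Optimality of the coarse step gives $\langle F'(u^0),I_Hg\rangle\le0$. Hence

$$\langle F'(u^0),v\rangle\le-\langle F'(u^0),g\rangle=-\mathcal E(u^0)-\tfrac12\|g\|^2 .$$

Since $M\ge c\lambda$, we have $\sigma\le\varepsilon^2/M\le C\delta/H$. Lemma 3, (11) and (15) then give

$$\|v\|^2+\sigma|\Theta v|^2\le C'\mu\|g\|^2$$

for some constant $C'\ge1$. Evaluating $\Phi$ at $t\Theta v\in\mathcal X$ with $t=1/(C'\mu)$ yields $\Gamma\ge t\,\mathcal E(u^0)$. As $C_4\le C\varepsilon$, Theorem 1 completes the proof. ∎

### 4.4 Lower bounds and the effect of cross points

Take $K=V$ and $l=0$. A sweep of Algorithm 2 is then a linear map $U$, and we measure it in the energy norm. Iterates that start in a bounded set never touch a sufficiently low obstacle, so the bounds below apply to finite obstacles as well.

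**Theorem 5.** *There is $H_0>0$, depending only on $\Omega$ and the mesh regularity, with the following property. Let $H\le H_0$, take any ordering and any $\gamma\in(0,2)$, and suppose that $\|U^T\|\le1/2$.*

*(i) For both kinds of overlap, $T\ge c\max\{1/\varepsilon,\ \varepsilon/(H\delta)\}$. In particular $T\ge c(H\delta)^{-1/2}$, and $T\ge c(H\delta)^{-1}$ if $\gamma\le1$.*

*(ii) For standard overlap, $d=2$ and $h\le\delta H^2$, we have $T\ge cH^{-5/4}$.*

*Proof of (i).* We begin with Kahan's determinant argument [7]. We have $\det U=(1-\gamma)^{\sum\dim V_i}$ and $\sum\dim V_i\le2^d\dim V$. So the spectral radius of $U$ is at least $|1-\gamma|^{2^d}$. For $\varepsilon\le1/4$ we have $|1-\gamma|\ge1-4\varepsilon$, and Bernoulli's inequality gives

$$\varepsilon T\ge2^{-d-3}. \tag{16}$$

For $\varepsilon>1/4$, inequality (16) is trivial.

Let $u^0$ interpolate a fixed function in $C_c^\infty(\Omega)$ that equals $1$ on a fixed cube. For small $H_0$ we have $\|u^0\|\le C$, and $u^0=1$ on a slightly smaller fixed cube $\Omega_*$. Put $X=\sum_{n\ge0}w^n$.

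By (6), the corrections in the $k$th block of $T$ sweeps sum to an element of norm at most $2^{-k}\sqrt{T/(2\varepsilon)}\,\|u^0\|$, for $k=0,1,\dots$. Therefore

$$JX=-u^0,\qquad|X|^2\le CT/\varepsilon. \tag{17}$$

Lemma 3 now gives $c(H\delta)^{-1}\le P(u^0)^2\le CT/\varepsilon$. Together with (16), this proves (i).

*Proof of (ii).* By (i) we may assume $\varepsilon\le1$. We may also assume $T\le H^{-2}$. Then (16) gives $h/\delta\le H^2\le C\varepsilon$.

*Step 1: equations for $X$.* Without a constraint, (5) is an equation for all $z\in V_i$. Summing it over $n$ gives

$$a\Big(\sum_nu^n+\sum_{k<i}X_k+\gamma^{-1}X_i,\ \varphi\Big)=0\qquad(\varphi\in V_i).$$

Subtract the equations for two indices $i<j$, and use $JX=-u^0$. For $\varphi\in V_i\cap V_j$ this yields

$$a\Big(\sum_{i<k<j}X_k-\sum_{k\notin[i,j]}X_k,\ \varphi\Big)=a\big(u^0+2\varepsilon(X_i-X_j),\ \varphi\big). \tag{18}$$

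*Step 2: localization.* Take a cross point whose $4\delta$-neighbourhood lies in $\Omega_*$. Move it to the origin and divide lengths by $\delta$, which preserves Dirichlet integrals in two dimensions. Only four components of $X$ are nonzero on $(-4,4)^2$. Let $A^2$ be the sum of their Dirichlet integrals over this square.

The horizontal axis divides the four subdomains into two pairs, and so does the vertical axis. At most one of these divisions separates the first and third subdomain in the ordering from the second and fourth. We use a division that does not, and by symmetry we take it to be the horizontal one.

Let $i<j$ be the lower pair, and let $g$ be the sum of the two upper components. The upper indices lie either both between $i$ and $j$, or both outside $[i,j]$. So the left side of (18) is $\pm a(g,\varphi)$ for test functions supported in the square. The same holds with the two pairs exchanged.

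For smooth $\varphi$ supported in $R=(-1,1)\times(-3,1)$, the nodal interpolant of $\varphi$ belongs to $V_i\cap V_j$. Use it in (18), and recall that $u^0$ is constant here. The interpolation error is of order $h/\delta\le C\varepsilon$, so

$$\Big|\int\nabla g\cdot\nabla\varphi\Big|\le C\varepsilon A\,\|\varphi\|_{W^{2,\infty}}. \tag{19}$$

Moreover $g=0$ for $p_2\le-1-h/\delta$.

*Step 3: propagation of smallness.* Fix a small number $t>0$, and consider the rectangle

$$R'=(-1+2t,\,1-2t)\times(-1-2t,\,1-2t).$$

The harmonic measure of its bottom side decreases with height. At the origin it tends to $1/4$ as $t\to0$. We fix $t$ so that it is at least $1/5$ on the segment $I=\{0\}\times(-1-2t,0]$. For small $H_0$ we have $h/\delta\le t$.

Let $\tilde g$ be the convolution of $g$ with a radial mollifier of radius $t$. On a fixed neighbourhood of $\overline{R'}$, (19) gives $|\Delta\tilde g|\le C\varepsilon A$. There we also have $|\nabla\tilde g|\le CA$, and $\tilde g=0$ for $p_2\le-1-2t$.

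Subtracting a Newtonian potential, whose $C^1$ norm is at most $C\varepsilon A$, leaves a harmonic function $f$. It satisfies $|\nabla f|\le CA$ on $R'$, and $|f|+|\nabla f|\le C\varepsilon A$ on the bottom side. Since $\log|\nabla f|$ is subharmonic, we get $|\nabla f|\le C\varepsilon^{1/5}A$ on $I$. Integration along $I$ gives

$$|\tilde g(0)|\le C\varepsilon^{1/5}A .$$

*Step 4: summation.* The same bound holds for the sum of the two lower components. The two sums add up to $JX=-1$ near the origin. Hence $A^2\ge c\varepsilon^{-2/5}$.

There are at least $cH^{-2}$ such cross points, and their neighbourhoods are disjoint. By (17) and (16),

$$H^{-2}\le C\varepsilon^{2/5}|X|^2\le CT\varepsilon^{-3/5}\le CT^{8/5}.$$

This proves (ii). ∎

As an example, take $d=2$, $\delta=H/8$ and $h=H^3/8$. With standard overlap, every $\gamma$ needs at least $cH^{-5/4}$ sweeps. With the smaller, tapered subdomains, Theorem 3 shows that $O(H^{-1}\sqrt{\log(1/H)})$ sweeps suffice. In particular, the term $C_4C_1^2$ cannot be removed from Theorem 2.

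## 5 Conclusion

Over-relaxation accelerates the overlapping Schwarz method for obstacle problems from every feasible initial value. It requires no monotonicity of the iterates, no identification of the contact set, and no additional stored vectors. The parameters in Theorems 3 and 4 depend only on $h$, $\delta$ and $H$. With tapered overlap, the one-level bound is within a factor $O(L)$ of the lower bound that holds for every fixed $\gamma$.

Several questions remain open:

- For standard overlap with $\delta$ proportional to $H$, in two dimensions and on fine meshes, we only locate the optimal number of sweeps between $cH^{-5/4}$ and $CH^{-2}$.
- We do not know whether the logarithms in Theorems 3 and 4 are needed, and we have not improved the coarse factor $\mu$.
- For nonquadratic $F$, the analysis covers cycles on a quadratic model. It does not cover over-relaxation of exact nonlinear subproblems.

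## References

[1] L. Badea, X.-C. Tai and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.*, 41:1052–1073, 2003.

[2] C. W. Cryer. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control*, 9:385–392, 1971.

[3] M. Dryja and O. B. Widlund. Domain decomposition algorithms with small overlap. *SIAM J. Sci. Comput.*, 15:604–620, 1994.

[4] M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. In *Proc. 56th IEEE Conference on Decision and Control*, 2017.

[5] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44:699–731, 2006.

[6] P. R. Garabedian. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.*, 10:183–185, 1956.

[7] W. Kahan. *Gauss–Seidel methods of solving large systems of linear equations.* PhD thesis, University of Toronto, 1958.

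[8] Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.

[9] J. Park. Accelerated additive Schwarz methods for convex optimization with adaptive restart. arXiv:2011.02695.

[10] J. Park. Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: convergence rate independent of nonlinearity. arXiv:2308.09997.

[11] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

[12] L. Peng and W. Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020.

[13] X.-C. Tai. Convergence rate analysis of domain decomposition methods for obstacle problems. Report 124, Department of Mathematics, University of Bergen, 1999.

[14] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

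[15] D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76:92–111, 1954.
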